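# Matroid Intersection Bandits: Three Matroids Are Nearly as Hard as Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matroid bandit, a learner repeatedly chooses a basis of a rank-$K$ matroid on $L$ items and observes the random, arbitrarily correlated weights of the chosen items. The worst-case regret in $n$ episodes with gap $\Delta$ is of order $L(1/\Delta)\log n$, a factor of $K$ less than for arbitrary families of $K$-sets. We determine how far this saving extends to the common bases of several matroids. With three matroids it is almost entirely lost. We construct three matroids on which every consistent algorithm has regret $\Omega(KL/\log(L/K))\cdot(1/\Delta)\log n$, for $L$ up to $2^{\Omega(\sqrt K)}$. For three-dimensional matchings, the optimal coefficient of $(1/\Delta)\log n$ is $\min\{KL,\,L+K^4\}$ up to a factor $K^{o(1)}$. For two arbitrary matroids it is $\Theta(L+K^2)$, and our bounds are within a factor of two.

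## 1 Introduction

The difficulty of a combinatorial optimization problem often depends on how many matroids are needed to describe its constraints. A linear function can be maximized greedily over one matroid and in polynomial time over two, while the problem for three is NP-hard. In this paper, we show that the statistical cost of learning the function changes at the same places.

Kveton, Wen, Ashkan, Eydgahi, and Eriksson [18] introduced matroid bandits and proved an $O(L(1/\Delta)\log n)$ regret bound under arbitrary correlations between the items. They closed by suggesting that their ideas should carry over to other problems built from matroids. For unrestricted families of $K$-sets, the optimal regret was later shown to be $\Theta(KL(1/\Delta)\log n)$ [19]. To our knowledge, this is still the best published upper bound for intersections of matroids with correlated weights. The case of two matroids is listed as open by Valko [27, Section 5.5].

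We make three contributions. First, we prove that three matroids can force the unrestricted rate, up to a factor of $\log(L/K)$. The bound is information-theoretic. The hard instances have fewer than $L$ solutions, so optimizing over them is easy.

Second, we show that the same happens for three-dimensional matchings, up to a factor $K^{o(1)}$, as long as $L\le K^3$. We also determine the rate for larger $L$.

Finally, we show that three is the right threshold. For any two matroids, regret $O((L+K^2)(1/\Delta)\log n)$ is achievable, and this cannot be improved. So a second matroid costs only a constant factor when $L\ge K^2$.

We write $A+e$ for $A\cup\{e\}$, $A-B$ for $A\setminus B$, and $\mathbf 1_A$ for the indicator vector of $A$. Logarithms are natural.

## 2 Matroid Intersections

A *matroid* on a ground set $E$ is a nonempty family of *independent* sets that is closed under taking subsets and has the augmentation property: if $I,I'$ are independent and $|I'|>|I|$, then $I+e$ is independent for some $e\in I'-I$. Its maximal independent sets, the *bases*, have a common size, the *rank*. A *common basis* of several matroids on $E$ is a basis of each of them.

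An instance of *three-dimensional matching* (3DM) has three classes of $K$ nodes. Each item consists of one node from each class, and several items may consist of the same nodes. The solutions are the sets of items that cover every node exactly once. They are the common bases of three partition matroids of rank $K$.

We use two classical results.

- **Exchange** (Brualdi [7]). For bases $A,B$ of a matroid, there is a bijection $\pi:B-A\to A-B$ such that $A-\pi(e)+e$ is a basis for every $e\in B-A$.
- **Intersection** (Edmonds [13]). If a vector is a convex combination of bases of $M_1$ and also of bases of $M_2$, then it is a convex combination of common bases.

## 3 Matroid Intersection Bandits

### 3.1 Model

Let $|E|=L$, and let $\mathcal A$ be a known family of at least two $K$-subsets of $E$, called *solutions*. We assume $K\ge2$ and $L\ge 2K$. In episode $t$, the learner chooses $A^t\in\mathcal A$. A vector $w_t$ is drawn independently from an unknown distribution $P$ on $[0,1]^E$, and the learner observes $w_t(e)$ for $e\in A^t$. The coordinates of $w_t$ may be dependent.

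Let $\bar w$ be the mean of $P$ and $\bar w(A)=\sum_{e\in A}\bar w(e)$. The gap of $A$ is $\Delta_A=\max_{B\in\mathcal A}\bar w(B)-\bar w(A)$, and the regret is $R(n)=\mathbb E\sum_{t=1}^n\Delta_{A^t}$. When the optimal solution $A^*$ is unique, we set $\Delta=\min_{A\ne A^*}\Delta_A$.

An algorithm may know $n$. It is *consistent* if $R(n)=o(n^a)$ for every $P$ and every $a>0$. We study
$$\rho(\mathcal A)=\inf_{\text{consistent algorithms}}\ \sup_{P}\ \Delta\cdot\limsup_{n\to\infty}\frac{R(n)}{\log n},$$
where $P$ ranges over distributions with a unique optimum. Let $\rho_p(L,K)$ be the maximum of $\rho(\mathcal A)$ over the families of common bases of $p$ matroids of rank $K$ on $L$ items. Define $\rho_{\rm 3DM}(L,K)$ in the same way.

### 3.2 Algorithm

Our algorithm serves to show that the lower bounds are nearly tight. It follows the three-phase scheme of Lattimore and Szepesvári [20].

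Consider weights with a unique best solution $\hat A$ and gaps $\hat\Delta_B$. We solve the following program, in which $A$ and $B$ range over $\mathcal A-\hat A$. The variables are numbers $\alpha_A\ge0$ and vectors $\theta_{B,A}\ge0$ supported on $A-\hat A$:
$$\min\sum_A\alpha_A\hat\Delta_A\quad\text{s.t.}\quad\sum_A\theta_{B,A}=\mathbf 1_{B-\hat A},\qquad V_B:=\sum_A\frac{\|\theta_{B,A}\|_1^2}{\alpha_A}\le\hat\Delta_B\quad\text{for all }B.\tag{1}$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$. The vector $\alpha$ says how often to play each solution, and $\theta$ says how to combine the observations.

Let $\ell=\log n$ and $\eta=\ell^{-1/8}$, and assume that $n$ is large.

1. **Estimate.** For each item that lies in some solution, play one such solution $\lceil\ell^{3/4}\rceil$ times and estimate the item's mean. Let $\hat A$ be the best solution under these estimates, $\hat\Delta_B$ the estimated gaps, and $\hat\Delta=\min_{B\neq\hat A}\hat\Delta_B$. If $\hat\Delta<\eta$, go to the fallback.
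2. **Verify.** Solve (1) and set $\tau=\ell/(2(1-\eta)^3\hat\Delta)$. Play each $A\ne\hat A$ for $\lceil\tau\alpha_A\rceil$ episodes, and play $\hat A$ for $\lceil\ell^2\rceil$ episodes. Let $x_A$ be the average vector observed on $A$ in this phase, and set
$$D_B=\sum_{e\in\hat A-B}x_{\hat A}(e)-\sum_{A\neq\hat A}\langle\theta_{B,A},x_A\rangle .$$
3. **Commit.** If $D_B\ge(1-\eta)\hat\Delta_B$ for all $B\ne\hat A$, play $\hat A$ until the end. Otherwise go to the fallback.

The *fallback* runs UCB1 [3] from scratch, with each solution as an arm. Its regret is $O(\log n)$ for every fixed $\mathcal A$ and $P$.

## 4 Analysis

Correlations are harmful when the same items are repeatedly observed together. We first measure how well a family lets the learner avoid this, and derive upper bounds from that measure. We then construct families in which it cannot be avoided.

### 4.1 Notation

Fix $A^*\in\mathcal A$. A *design* is a vector $y\ge0$ indexed by $\mathcal A-A^*$. For $e,f\notin A^*$, write $y_e=\sum_{A\ni e}y_A$ and $y_{ef}=\sum_{A\ni e,f}y_A$. A design $\alpha$ is a *rearrangement* of $y$ if
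$$\sum_A\alpha_A(\mathbf 1_A-\mathbf 1_{A^*})=\sum_Ay_A(\mathbf 1_A-\mathbf 1_{A^*}).$$
In that case $\alpha_e=y_e$ for all $e\notin A^*$. Also $\sum_A\alpha_A\Delta_A=\sum_Ay_A\Delta_A$ whenever $A^*$ is optimal.

We say that $\mathcal A$ has *overlap at most* $\Lambda$ if the following holds. For every $A^*$ and $y$, there are a rearrangement $\alpha$ and numbers $\lambda_f\ge0$ such that
$$\alpha_{ef}\le y_e\lambda_f\quad\text{for all distinct }e,f\notin A^*,\qquad\sum_{f\notin A^*}\lambda_f\le\Lambda .$$

### 4.2 Design Decomposition

The case of two matroids rests on a way of splitting a circulation into cycles so that arcs rarely appear together. A *circulation* is a nonnegative weighting of arcs with equal inflow and outflow at every vertex.

**Lemma 1.** *Let $z$ be a circulation on a directed multigraph with $K$ vertices. There are weights $\beta_C\ge0$ on its simple directed cycles and numbers $\lambda_b\ge0$ on its arcs such that*
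$$\sum_{C\ni a}\beta_C=z_a,\qquad\sum_{C\ni a,b}\beta_C\le z_a\lambda_b\quad(a\ne b),\qquad\sum_b\lambda_b\le2(K-1).$$

The proof is in the Appendix.

**Lemma 2.** *The overlap is at most (a) $L-K$ for any family, (b) $0$ for one matroid, (c) $2(K-1)$ for two matroids, and (d) $K^3$ for 3DM.*

*Proof.* (a) Take $\alpha=y$ and $\lambda_f=1$.

(b) By the exchange theorem, $\mathbf 1_B-\mathbf 1_{A^*}$ is a sum of vectors $\mathbf 1_A-\mathbf 1_{A^*}$ in which $A$ is a basis with $|A-A^*|=1$. So $y$ has a rearrangement with $\alpha_{ef}=0$ for all $e\ne f$.

(c) Form a multigraph on the vertex set $A^*$. It has an arc $(u,e,v)$ from $u$ to $v$ with label $e\notin A^*$ whenever $A^*-u+e$ is a basis of $M_1$ and $A^*-v+e$ is a basis of $M_2$.

For a common basis $B$, let $\pi_1,\pi_2$ be the exchange bijections in the two matroids. The arcs $(\pi_1(e),e,\pi_2(e))$ for $e\in B-A^*$ form disjoint cycles. Summing them with weights $y_B$ gives a circulation $z$ with
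$$\sum_{a=(u,e,v)}z_a(\mathbf 1_{\{e\}}-\mathbf 1_{\{u\}})=\sum_By_B(\mathbf 1_B-\mathbf 1_{A^*}).\tag{2}$$
In particular, the arcs with label $e$ have total weight $y_e$. Apply Lemma 1 to $z$.

For a cycle $C$, let
$$\delta_C=\sum_{(u,e,v)\in C}(\mathbf 1_{\{e\}}-\mathbf 1_{\{u\}})=\sum_{(u,e,v)\in C}(\mathbf 1_{\{e\}}-\mathbf 1_{\{v\}}).$$
The first expression shows that $\mathbf 1_{A^*}+\delta_C/|C|$ is an average of bases of $M_1$. The second shows that it is an average of bases of $M_2$. By the intersection theorem,
$$\delta_C=\sum_{A}\gamma_{C,A}(\mathbf 1_A-\mathbf 1_{A^*})$$
for some $\gamma_{C,A}\ge0$. Set $\alpha_A=\sum_C\beta_C\gamma_{C,A}$. By (2), this is a rearrangement of $y$.

For $e\notin A^*$, the sum $\sum_{A\ni e}\gamma_{C,A}=\delta_C(e)$ counts the arcs of $C$ with label $e$. It is an integer, so
$$\sum_{A\ni e,f}\gamma_{C,A}\le\min\{\delta_C(e),\delta_C(f)\}\le\delta_C(e)\delta_C(f).$$
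Let $\lambda_f$ be the sum of $\lambda_b$ over the arcs with label $f$. For $e\ne f$,
$$\alpha_{ef}\le\sum_{a\text{ labeled }e}\ \sum_{b\text{ labeled }f}\ \sum_{C\ni a,b}\beta_C\le y_e\lambda_f .$$

(d) Call two items outside $A^*$ *twins* if they consist of the same nodes. Let $Y_e$ be the sum of $y_{e'}$ over the twins $e'$ of $e$, including $e$. Set $\lambda_e=y_e/Y_e$, or $0$ if $Y_e=0$. There are at most $K^3$ twin classes, so $\sum_e\lambda_e\le K^3$.

In each $B$ with $y_B>0$, independently replace every item of $B-A^*$ by a twin drawn with probabilities $\lambda$. The result is a solution. Let $\alpha$ be the expected resulting design. A solution contains at most one item from each twin class. Hence $\alpha_e=Y_e\lambda_e=y_e$, and $\alpha_{ef}\le Y_e\lambda_e\lambda_f=y_e\lambda_f$ for $e\neq f$. Items of $A^*$ are not changed, so $\alpha$ is a rearrangement. ∎

**Lemma 3.** *If $\mathcal A$ has overlap at most $\Lambda$, then (1) has an optimal solution of value at most $\Gamma=L-K+(K-1)\Lambda$.*

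*Proof.* Use $\hat A$ as the reference solution $A^*$. The pairs $(\alpha,\theta)$ that satisfy the equalities in (1) and have objective at most $\Gamma$ form a compact convex set. Each $V_B$ is convex and lower semicontinuous on it. Let $U$ be the set of real vectors $u$ such that some such pair has $V_B\le u_B$ for all $B$. Then $U$ is closed, convex, upward closed, and contained in the nonnegative orthant. By compactness, it suffices to show that $(\hat\Delta_B)_B\in U$.

Take any strictly positive design $y$ with $\sum_By_B\hat\Delta_B=\Gamma$. Let $\alpha$ be its rearrangement from the definition of overlap. Set $\theta_{B,A}(e)=\alpha_A/y_e$ for $e\in(A\cap B)-\hat A$, and $0$ elsewhere. The equalities in (1) hold because $\alpha_e=y_e$, and the objective is $\Gamma$. Moreover,
$$\sum_By_BV_B=\sum_{e,f}\frac{y_{ef}\,\alpha_{ef}}{y_ey_f}\le L-K+\sum_f\lambda_f\sum_{e\ne f}\frac{y_{ef}}{y_f}\le\Gamma,\tag{3}$$
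where $e,f$ range over the items outside $\hat A$ that lie in some solution. In particular, $U$ is nonempty.

Suppose $(\hat\Delta_B)_B\notin U$. Strict separation gives $y$ with $\sum_By_B\hat\Delta_B<\inf_{u\in U}\langle y,u\rangle$. Since $U$ is upward closed, $y\ge0$. Since $U$ is nonnegative, we can increase every entry of $y$ slightly and keep the strict inequality. Rescaling so that $\sum_By_B\hat\Delta_B=\Gamma$ contradicts (3). ∎

### 4.3 Upper Bounds

**Theorem 1.** *The algorithm of Section 3.2 is consistent. If $\mathcal A$ has overlap at most $\Lambda$ and the optimum is unique, then*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\frac{L-K+(K-1)\Lambda}{2\Delta}.$$

*Proof.* Fix $\mathcal A$ and $P$, let $\Gamma$ be as in Lemma 3, and let $n$ be large. Condition on phase 1 and suppose that phase 2 is reached. Then $\sum_A\alpha_A\le\Gamma/\eta$ and $\tau=O(\ell/\eta)$, so phase 2 lasts $O(\ell^2)$ episodes.

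The statistic $D_B$ has mean $\bar w(\hat A)-\bar w(B)$. It is a sum of independent terms, one per episode. Since $\hat\Delta_B\ge\hat\Delta\ge\eta$, the squared ranges of these terms sum to at most
$$\frac{K^2}{\ell^2}+\frac{V_B}{\tau}\le\frac{K^2}{\ell^2}+\frac{2(1-\eta)^3\hat\Delta_B^2}{\ell}\le\frac{2(1-\eta)^2\hat\Delta_B^2}{\ell}.$$
By Hoeffding's inequality, for either sign and any $x>0$,
$$\Pr\big(\pm(D_B-\mathbb ED_B)\ge x\hat\Delta_B\big)\le\exp\big(-\ell x^2/(1-\eta)^2\big).\tag{4}$$

If $\hat A$ is suboptimal, take an optimal $B$, so that $\mathbb ED_B<0$. By (4) with $x=1-\eta$, the algorithm commits with probability at most $1/n$. Wrong commitments therefore add at most $K$ to the regret. It follows that $R(n)=O(\ell^2)$ for every $P$, which proves consistency.

Now let the optimum be unique. Phase 1 costs $o(\ell)$. With probability at least $1-2L\exp(-2\ell^{1/4})$, all its estimates are within $\eta^2$ of the true means. The complementary event contributes $o(1)$ through phase 2 and the fallback.

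On the good event we have $\hat A=A^*$, $\hat\Delta\ge\eta$, and $|\hat\Delta_B-\Delta_B|\le2K\eta^2\le\eta\hat\Delta_B/2$ for all $B\neq A^*$. So phase 2 costs at most
$$\sum_A(\tau\alpha_A+1)\Delta_A\le(1+o(1))\frac{\Gamma\ell}{2\Delta}.$$
By (4) with $x=\eta/2$, the test fails with probability at most $|\mathcal A|\exp(-\ell^{3/4}/4)=o(1)$. So the fallback contributes $o(\ell)$. ∎

### 4.4 Lower Bounds

We use perfectly correlated groups of items, as in [19]. The difficulty is to build matroids that prevent the learner from observing parts of many groups at once.

Call disjoint nonempty sets $S_1,\dots,S_m\subseteq E$ a *group system* for $\mathcal A$ if:

- every solution either contains $S_c$ or misses it, for each $c$;
- exactly one solution $A^*$ misses all the groups;
- for each $c$, some solution contains $S_c$ and misses all other groups.

**Lemma 4.** *Given a group system and any $\Delta\in(0,1/2)$, there is a distribution with unique optimum and gap $\Delta$ on which every consistent algorithm satisfies*
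$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\frac{1-4\Delta^2}{2\Delta}\sum_c|S_c|^2 .$$
*Hence $\rho(\mathcal A)\ge\frac12\sum_c|S_c|^2$.*

The proof is in the Appendix.

We may *pad* a construction with rank less than $K$ and at most $L-K$ items. Add new items that lie in every basis until the rank is $K$. Then add parallel copies of one of them until there are $L$ items, and make each copy a group of its own. This preserves the type of the family and the existence of the group system.

The same idea, applied to $K$ items and $L-K$ copies of one of them, shows that $\rho_1$ and $\rho_{\rm 3DM}$ are at least $(L-K)/2$.

**Theorem 2 (two matroids).**
$$\frac{L-2K+K^2}{2}\le\rho_2(L,K)\le\frac{L-K+2(K-1)^2}{2}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 2(c). For the lower bound, take a cycle with $2K$ edges and let $A^*$ and $S_1$ be its two perfect matchings. Add $L-2K$ parallel copies of one edge of $A^*$, each forming its own group. The perfect matchings of this bipartite multigraph are the common bases of two partition matroids. Apply Lemma 4. ∎

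We turn to three matroids. The plan is to encode a *color* $c\in\mathbb F_2^b$ with a few auxiliary items, and to force many other items to have that color. The main tool is a pair of matroids of rank $O(b)$ that together test equality among $2^b$ colors.

Let $r=24b$, and call the elements of $[r]\times\{0,1\}$ *literals*. For $x\in\mathbb F_2^r$, let $T(x)=\{(i,x_i):i\in[r]\}$.

**Lemma 5.** *For every $b\ge1$, there are an injective linear map $\varphi:\mathbb F_2^b\to\mathbb F_2^r$ and matroids $G_1,G_2$ of rank $r+1$, whose ground set consists of the literals and the colors, with the following property. For all colors $c,c'$, the set $T(\varphi(c))+c'$ is a common basis of $G_1$ and $G_2$ if and only if $c'=c$.*

*Proof.* Let $k=2b+1$. We make two random choices.

First, choose $\varphi$ uniformly among linear maps. For $c\ne0$, Hoeffding's inequality shows that $\varphi(c)$ has fewer than $9b$ ones with probability at most $e^{-3b/4}<2^{-b}$. So we can fix $\varphi$ such that distinct codewords differ in at least $9b\ge3k$ positions.

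Second, for each color $c$, split the other colors into sets $N_1(c)$ and $N_2(c)$ by independent fair coins. The probability that, for some $j$, some $k$ sets $N_j(c)$ with distinct indices $c$ have $k$ common elements is at most $2\cdot2^{2bk}\cdot2^{-k^2}<1$. Fix a splitting for which this does not happen.

Fix $j\in\{1,2\}$ and let $H_c=T(\varphi(c))\cup N_j(c)$. For a set $J$ of colors, let $H_J=\bigcap_{c\in J}H_c$, where $H_\emptyset$ is the whole ground set. Define
$$\sigma_I(J)=r+1-|J|-|I\cap H_J| .$$
Declare $I$ independent in $G_j$ if $\sigma_I(J)\ge0$ for all $J$ with $|J|<k$. This family contains $\emptyset$ and is closed under taking subsets.

To verify augmentation, let $I$ be independent. If $k\le|J|\le2k-2$, our two choices give $|H_J|\le(r-3k)+(k-1)$, so $\sigma_I(J)>0$. Thus $\sigma_I(J)\ge0$ whenever $|J|\le2k-2$. Each indicator $J\mapsto\mathbb 1\{e\in H_J\}$ is supermodular, so
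$$\sigma_I(J\cap J')+\sigma_I(J\cup J')\le\sigma_I(J)+\sigma_I(J').$$
Call $J$ *tight* if $|J|<k$ and $\sigma_I(J)=0$. The last inequality shows that tight sets are closed under intersection.

Let $I'$ be independent with $|I'|>|I|$. If there is no tight set, any element of $I'-I$ can be added to $I$. Otherwise, let $J_0$ be the smallest tight set. Then $H_{J_0}\supseteq H_J$ for all tight $J$, and $|I'\cap H_{J_0}|\le|I\cap H_{J_0}|$. So some $e\in I'-I$ lies outside $H_{J_0}$, and $I+e$ is independent. Hence $G_j$ is a matroid.

Finally, let $I=T(\varphi(c))+c'$. The constraint for $J=\emptyset$ holds with equality. If $|J|<k$ and $J$ contains a color other than $c$, then $|I\cap H_J|\le r-3k+1$, so the constraint for $J$ holds. The constraint for $J=\{c\}$ holds if and only if $c'\notin N_j(c)$. Therefore $G_j$ has rank $r+1$, and $I$ is a basis of both matroids exactly when $c'\notin N_1(c)\cup N_2(c)$, that is, when $c'=c$. ∎

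**Theorem 3 (three matroids).** *There is an absolute constant $c_0>0$ such that, whenever $2\le L/K\le2^{c_0\sqrt K}$,*
$$\frac{c_0\,KL}{\log(L/K)}\le\rho_3(L,K)\le\frac{K(L-K)}{2}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 2(a). For the lower bound, we fix integers $b,s\ge1$ and build three matroids with exactly one common basis for each color.

*Parity checks.* For $p\in\mathbb F_2^r$, represent the literal $(i,\xi)$ by the vector $\mathbf e_i+\xi p_i\mathbf 1\in\mathbb F_2^r$, where $\mathbf e_i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector. This defines a binary matroid of rank $r$. The vectors of $T(x)$ form a rank-one update of the identity matrix, with determinant $1+\langle p,x\rangle$. So $T(x)$ is a basis if and only if $\langle p,x\rangle=0$. Take the $r-b$ such matroids given by a basis of the orthogonal complement of the image of $\varphi$.

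*Items.* There are $s$ *slots*, each a copy of the set of colors. There are $q=2s+r-b+1$ *blocks*, each a copy of the set of literals:

- One block is the *hub*.
- There are $s+r-b$ blocks of *type 1*. For each slot, one of them carries a copy of $G_1$, on the block together with that slot. The others carry the $r-b$ parity matroids.
- There are $s$ blocks of *type 2*. For each slot, one of them carries a copy of $G_2$, on the block together with that slot.

For $j=1,2$, arrange the hub and the blocks of type $j$ in a cycle. Pair the literal $(i,1)$ of each block with the literal $(i,0)$ of the next block, and call these pairs the *links of type $j$*. They partition the literals of the blocks on the cycle.

*Matroids.* Each of the following is a matroid of rank $qr+s$ on all the items.

- $M_1$ is the direct sum of the matroids carried by the blocks of type 1 and of a rank-one uniform matroid on each link of type 2.
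- $M_2$ is defined in the same way, with the types exchanged.
- $M_3$ is the partition matroid that selects one color from each slot, and one of $(i,0),(i,1)$ for each $i$ in each block.

*Common bases.* By $M_3$, a common basis selects a set $T(x)$ in each block. It contains exactly one item of each link, so $x$ is the same in consecutive blocks, and hence in all blocks. The parity matroids force $x=\varphi(c)$ for a unique color $c$. Lemma 5 then forces every slot to select $c$. Conversely, these choices give a common basis for every $c$.

For $c\ne0$, let $S_c$ consist of the $s$ copies of $c$. These sets form a group system with $\sum_c|S_c|^2=(2^b-1)s^2$.

*Parameters.* Let $b$ be the least positive integer with $2^b\ge bL/K$. Then $2^b\le2bL/K$ and $b=O(\log(L/K))$. For small enough $c_0$, this gives $r^2\le K/8$. Set $s=\lfloor K/(8r)\rfloor\ge K/(16r)$.

Now $qr\le(2s+r)r\le3K/8$. So the rank is at most $K/2$, and the number of items is
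$$2qr+2^bs\le3K/4+L/96\le L-K.$$
After padding, Lemma 4 gives
$$\rho_3(L,K)\ge\frac{2^bs^2}{4}\ge\frac{bL}{4K}\cdot\frac{K^2}{(384b)^2}=\Omega\!\left(\frac{KL}{b}\right).\qquad∎$$

The matroids of Lemma 5 are obtained at random and need not be representable. We next show that partition matroids suffice when $L\le K^3$, at a slightly larger loss. We use the following encoding, which is proved in the Appendix.

**Lemma 6.** *Let $X=X_1\sqcup X_2\sqcup X_3$ and $\mathcal T\subseteq X_1\times X_2\times X_3$. Consider a Boolean circuit with $W$ gates and inputs. On input $c$, it outputs a validity bit and the indicator vector of a set $F_c\subseteq X$. Suppose that each $F_c$ can be partitioned into triples of $\mathcal T$ in at most one way.*

*Then there is a 3DM instance with $O(W+|X|)$ nodes, whose items are three copies of each triple and $O(W+|X|)$ further items. Its solutions are in bijection with the valid inputs $c$ for which the partition exists. The solution for $c$ contains all copies of the triples in that partition, and no copies of other triples.*

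**Theorem 4 (three-dimensional matchings).**
$$e^{-O(\sqrt{\log K})}\min\{KL,\,L+K^4\}\le\rho_{\rm 3DM}(L,K)\le\tfrac12\min\{KL,\,L+K^4\}.$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 2(a, d). We already know that $\rho_{\rm 3DM}\ge(L-K)/2\ge L/4$. So it suffices to prove, for large $K$, a lower bound of $e^{-O(\sqrt{\log K})}K\min\{L,K^3\}$.

*Induced matchings.* Let $X_1,X_2,X_3$ be copies of $[q]^d$, and let $N=q^d$. Squared distances in $[q]^d$ take at most $dq^2$ values. So for some $\nu_1,\nu_2$, the set
$$\mathcal T^{\circ}=\{(x,y,z):\|x-y\|^2=\nu_1,\ \|x-z\|^2=\nu_2\}$$
has at least $N^3/(d^2q^4)$ elements. Give the triple $(x,y,z)$ the color $c=(c_1,c_2)=(x+y,\,x+z)$. At most $4^dN^2$ colors occur.

Let $\mathcal T_c$ be the class of color $c$, and let $F_c$ be the set of points it covers. A triple is determined by its color and any one of its points. So the triples of $\mathcal T_c$ are disjoint, and $|\mathcal T_c|\le N$.

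Every $(x,y,z)\in\mathcal T^\circ$ that lies inside $F_c$ has color $c$. Indeed, $x,y\in F_c$ gives $\|2x-c_1\|^2=\|2y-c_1\|^2=\nu_1$. By the parallelogram law,
$$4\|x+y-c_1\|^2=4\nu_1-4\|x-y\|^2=0 .$$
The same argument gives $x+z=c_2$.

*The circuit.* Encode $c$ as $2d$ binary integers of fixed width $O(\log q)$. To test whether a given point lies in $F_c$, reconstruct the triple, check that its coordinates are in $[q]$, and check the two distances. This takes $(d\log q)^{O(1)}$ gates per point. Declare $c$ valid if $F_c\ne\emptyset$ or $c=0$, and note that $F_0=\emptyset$.

Let $\mathcal T$ be any union of nonempty color classes, which we call *retained*. Lemma 6 gives an instance with one solution for $c=0$ and one for each retained color. For each retained $c$, let $S_c$ consist of the three copies of every triple in $\mathcal T_c$. These sets form a group system.

*Parameters.* Set $d=\lceil\sqrt{\log K}\rceil$ and $q=\lfloor(K/\log^{a}K)^{1/d}\rfloor$, where $a$ is a large absolute constant. For large $K$, the rank, the number of further items, and $3N$ are each at most $K/4$. Also $q\le e^{\sqrt{\log K}}$ and $N\ge2^{-d}K/\log^aK$.

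Hence, for some $\omega=e^{O(\sqrt{\log K})}$, we have $|\mathcal T^\circ|\ge K^3/\omega$, and the nonempty classes have average size at least $K/\omega$. The classes of at least half the average size contain at least half of $\mathcal T^\circ$. Retain such classes one at a time, as long as $\sum_c|S_c|\le L/4$. Either all of them are retained, or $\sum_c|S_c|>L/4-3N\ge L/8$. In both cases,
$$\sum_c|S_c|^2\ge\frac{K}{2\omega}\min\Big\{\frac L8,\ \frac{K^3}{2\omega}\Big\}.$$
The instance has at most $L/4+K/4\le L-K$ items. Pad it and apply Lemma 4. ∎

### 4.5 Summary of Theoretical Results

The worst-case coefficient of $(1/\Delta)\log n$ is as follows. The orders in the first and last rows were known [18, 26, 19].

| Constraints | Coefficient | Ratio between the bounds |
|---|---|---|
| One matroid | $(L-K)/2$ | $1$ |
| Two matroids | $L+K^2$ | at most $2$ |
| Three-dimensional matching | $\min\{KL,\ L+K^4\}$ | $e^{O(\sqrt{\log K})}$ |
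| Three matroids, $L/K\le2^{c_0\sqrt K}$ | $KL$ | $O(\log(L/K))$ |
| Arbitrary $K$-sets | $KL$ | $O(1)$ |

For example, at $L=K^3$, one and two matroids both cost $\Theta(K^3)$, while three partition matroids cost $K^{4-o(1)}$. When $L\ge K^4$, three-dimensional matchings return to the rate of a single matroid, but general triples of matroids do not.

## 5 Related Work

The closest results are the bounds for one matroid [18] and for arbitrary families [19]. The hard instance in [19] consists of $L/K$ disjoint paths with perfectly correlated edges, and Lemma 4 is essentially their argument. The usual encoding of those paths as matchings has rank of order $L$, so it gives no information about matroids of rank $K$. Theorem 2 shows that no two matroids of rank $K$ can reproduce this instance when $K$ and $L/K$ are both large. Theorem 3 shows that three matroids nearly can.

Talebi and Proutiere [26] obtained asymptotically optimal regret on one matroid with Bernoulli weights. Recent work adds adversarial robustness, again for one matroid [8]. For independent weights, the factor $K$ can be replaced by $\log^2K$ on any family [10], which improves on [9]. Our lower bounds therefore need correlations. Covariance-dependent bounds were proved in [10, 22, 29], where counts of joint observations also appear. Their upper bounds are of order $KL$ under worst-case correlations, and their lower bounds use specially chosen families. A computational lower bound for three matroids, in the oracle model, is given in [11].

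Several of our tools are borrowed. Program (1) is in the spirit of Graves and Lai [16]. The cycle weights in Lemma 1 are the classical ones for Markov chains [17], and what we add is the bound on pairs of arcs. The uncrossing argument in Lemma 5 is similar to a matroid construction of Balcan and Harvey [4]. Splitting the pairs of colors between two low-rank structures recalls Alon's work on the Shannon capacity of a union [1]. The induced matchings in Theorem 4 are of Ruzsa–Szemerédi type [23], and use the spheres of Behrend [5] in the manner of Alon, Moitra, and Sudakov [2]. Lemma 6 combines standard gadgets from hardness reductions to 3DM [15, 12].

## 6 Conclusions

The regret guarantee of matroid bandits extends to two matroids at an additive cost of $\Theta(K^2)$, and it fails almost completely for three. The failure already occurs for three-dimensional matchings.

Our upper bounds are asymptotic. The algorithm knows the horizon and solves a program indexed by all solutions, so we make no claim about its running time. It remains open whether the rate $L+K^2$ can be attained in polynomial time. We also do not know whether the logarithm in Theorem 3 is necessary.

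## Appendix: Technical Lemmas

**Proof of Lemma 1.** Give each loop $a$ its own cycle of weight $z_a$, and set $\lambda_a=0$. Discard the loops and the arcs of weight zero. Each remaining component is strongly connected and can be treated separately, so assume that there is only one.

The weight of a subgraph is the product of $z$ over its arcs. The Laplacian of a circulation has zero row and column sums. By the matrix-tree theorem [24], the total weight $Z$ of the spanning trees directed toward a root therefore does not depend on the root.

Consider the connected spanning subgraphs in which every vertex has exactly one outgoing arc. Each contains exactly one cycle. Let $\beta_C$ be the total weight of those with cycle $C$, divided by $Z$.

Let $a$ be an arc with tail $v$. Deleting $a$ is a bijection from the subgraphs whose cycle contains $a$ to the trees directed toward $v$. Therefore
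$$\sum_{C\ni a}\beta_C=z_a,\qquad\sum_{C\ni a,b}\beta_C\le z_a\,p_v(b),$$
where $p_v(b)$ is the probability that a tree directed toward $v$, drawn in proportion to its weight, contains $b$.

Let $R_b$ be the effective resistance between the ends of $b$ in the undirected network with conductances $z$. Set $\lambda_b=2z_bR_b$. Foster's theorem [14] states that $\sum_bz_bR_b$ is the number of vertices minus one. So it remains to prove $p_v(b)\le\lambda_b$.

Let $b$ go from $u$ to $x$. We may assume $u\ne v$, since otherwise $p_v(b)=0$. Consider the random walk that follows outgoing arcs with probabilities proportional to $z$. Let $h(y)$ be the probability that it hits $v$ before $u$ when started at $y$, so that $h(u)=0$ and $h(v)=1$.

By Wilson's algorithm [28], the tree path from $u$ to $v$ is distributed as the loop erasure of the walk from $u$ to $v$. Its first arc is the one by which the walk last leaves $u$. Hence
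$$p_v(b)=\frac{z_bh(x)}{\kappa},\qquad\kappa=\sum_{a\text{ leaving }u}z_a\,h(\operatorname{head}a).$$

Let $g=\min\{h,h(x)\}$, and define
$$\mathcal Lg(y)=\sum_{a\text{ leaving }y}z_a\big(g(y)-g(\operatorname{head}a)\big).$$
The function $h$ is harmonic outside $\{u,v\}$, and $g$ attains its maximum at $v$. So $\mathcal Lg(y)\ge0$ for all $y\ne u$. Since $z$ is a circulation, $\sum_y\mathcal Lg(y)=0$. Using the circulation property again, together with $g(u)=0$, we get
$$\frac12\sum_az_a\big(g(\operatorname{tail}a)-g(\operatorname{head}a)\big)^2=\sum_yg(y)\,\mathcal Lg(y)\le-h(x)\,\mathcal Lg(u)\le h(x)\kappa .$$
By the Dirichlet principle [6], $(g(x)-g(u))^2$ is at most $R_b$ times the sum over arcs on the left. So $h(x)^2\le2R_bh(x)\kappa$, which gives $p_v(b)\le2z_bR_b$. ∎

**Proof of Lemma 4.** Give every item outside the groups the constant weight $1/2$. Let all items of $S_c$ share one Bernoulli weight with mean $1/2-x_c$, where $x_c=\Delta/|S_c|$. These variables are independent across groups.

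The gap of a solution is $\Delta$ times the number of groups that it contains. So $A^*$ is the unique optimum, the smallest gap is $\Delta$, and $R(n)=\Delta\sum_c\mathbb EN_c$, where $N_c$ counts the episodes with $S_c\subseteq A^t$.

We apply the change of measure of Lai and Robbins [25]. Fix $c$ and a small $\varepsilon>0$, and obtain $P'$ by changing the mean of group $c$ to $1/2+\varepsilon$. Under $P'$, every solution that misses $S_c$ has gap at least $\varepsilon$. By consistency,
$$P(N_c\ge n/2)+P'(N_c<n/2)\le n^{-1+o(1)} .$$
The divergence between the laws of the history is $\mathbb EN_c\cdot\mathrm{kl}(\frac12-x_c,\frac12+\varepsilon)$. By the Bretagnolle–Huber inequality [21, Theorem 14.2], the sum above is at least half the exponential of minus this divergence. So the divergence is at least $(1-o(1))\log n$.

Let $\varepsilon\to0$ and use
$$\mathrm{kl}\big(\tfrac12-x,\tfrac12\big)=\sum_{i\ge1}\frac{(2x)^{2i}}{2i(2i-1)}\le\frac{2x^2}{1-4x^2}.$$
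This gives $\liminf_n\mathbb EN_c/\log n\ge(1-4\Delta^2)|S_c|^2/(2\Delta^2)$. Summing over $c$ proves the first claim, and letting $\Delta\to0$ proves the second. ∎

**Proof of Lemma 6.** We proceed in three steps.

*Exactly-one constraints.* Write the circuit with binary AND gates and negations, and introduce a Boolean variable for each input bit. For a gate whose inputs are the literals $\xi$ and $\zeta$, introduce variables $w_{00},w_{01},w_{10},w_{11}$. Require exactly one true member in each of the sets
$$\{w_{00},w_{01},w_{10},w_{11}\},\qquad\{\neg\xi,w_{10},w_{11}\},\qquad\{\neg\zeta,w_{01},w_{11}\}.$$
The unique solution makes $w_{\xi\zeta}$ true, so $w_{11}$ is the output of the gate.

Add a one-literal constraint that forces validity. For each $v\in X$, require that exactly one of the following holds: the literal "$v\notin F_c$" is true, or one particular triple containing $v$ is selected. A solution of this system is a valid input $c$ together with a partition of $F_c$. There are $O(W+|X|)$ occurrences of literals.

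*Exact cover.* Make each constraint a node. The constraint of $v\in X_j$ belongs to class $j$, and all other constraints belong to class 1. Each triple becomes an item that covers its three nodes.

Replace a variable with $k$ occurrences by a cycle of $6\max\{k,1\}$ items, in which consecutive items share a new node. Assign these nodes to the classes $1,2,3,1,2,3,\dots$ in order. An exact cover selects either all even items, meaning true, or all odd items, meaning false.

Among any six consecutive items, each combination of parity and untouched class appears once. For the $i$-th occurrence of the variable, take the item in the $i$-th run of six that has the right parity and does not touch the class of the constraint. Add the node of the constraint to that item. Exact covers now correspond bijectively to solutions of the system. Every item has two or three nodes, from distinct classes, and every cycle contains an item with two nodes.

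*Completing the items.* Take three copies of this instance, with the classes rotated cyclically. For each two-node item, extend each of its three copies by a new node in the class that the copy misses. The three new nodes lie in distinct classes. Add one more item that consists of exactly these three nodes.

Every item now has one node in each class, and the classes have equal size. An exact cover uses either all three copies of a two-node item or none of them, and this determines whether it uses the added item. So the three copies of the instance agree on every variable, and in particular on $c$. They also agree on the partition of $F_c$, because it is unique. Conversely, every valid $c$ whose partition exists gives exactly one exact cover. ∎
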